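\documentclass[a4paper]{article}
\usepackage[left=2.5cm,top=2cm,right=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\risky}{\mathsf{R}}
\newcommand{\nonrisky}{\mathsf{NR}}
\newcommand{\one}[1]{\mathbf{1}[#1]}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Repeated Cutting of a Cake:\\
A Short Proof of the Delgosha--Gohari Equilibrium Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In divide and choose, Alice cuts a cake and Bob picks a piece. When the
procedure is repeated and valuations are private, Bob's picks reveal his taste.
Delgosha and Gohari considered the $n$ stage game with finitely many valuations
and two cuts: a safe one, and a risky one between whose pieces neither player is
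indifferent. They assumed that Alice strictly prefers the risky cut in a single
stage but is never sure of its outcome. Their theorem says that there is then a
trembling hand perfect equilibrium in which Bob always takes his favorite piece
and Alice takes the risk whenever her losses do not outnumber her wins. We give
a one page proof by writing each stage as a map of the integers. Bob's incentive
is the fact that this map is nondecreasing. Alice's is read off from Bayes' rule
and a single step of the map. For $n\geq2$, the same argument determines exactly
the priors under which these strategies are trembling hand perfect.
\end{abstract}

\section{Introduction}

Two parties who share a resource day after day learn about each other from what
they take. The one who chooses may therefore be tempted to accept a worse piece
today in order to mislead the one who cuts tomorrow. Delgosha and Gohari
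\cite{DG} found a game, with private information on both sides, that has a
trembling hand perfect equilibrium with no such deception. This paper gives a
short proof of their theorem.

\subsection{Repeated Fair Division}

Divide and choose is the classical way of sharing a good between two parties;
see Brams and Taylor \cite{BT}. Its one-shot version with uncertain preferences
is analyzed by Tucker-Foltz and Zeckhauser \cite{TZ}. A repeated version with two
cuts and simultaneous moves appears in the book of Aumann and Maschler
\cite{AM}. Br\^anzei et al.\ \cite{BHPSW} let Alice cut at any point and show
that she can exploit a nearly myopic Bob, and Br\^anzei and Phillips \cite{BP}
allow several cut points per round. These last two works bound regret and do not
assume a prior.

The result that concerns us is Theorem~4 of \cite{DG}, stated there under the
heading ``Main Result''. We know of no proof of it other than the original. The
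results of \cite{DG} on spying, information sharing, Adjusted Winner and Nash
welfare concern different models and are not treated here.

\subsection{Motivation: ties and trembles}

Trembling hand perfection requires each prescribed action to remain optimal when
all other moves are subject to small errors. A strict preference survives such
errors by continuity, but Bob's preference need not be strict. Suppose that he
and Alice want the same piece. If he leaves it to her early in the game, she
offers the risky cut one more time than he needs to recover his loss, and his
total is unchanged. Errors might break this tie either way, so an exact
comparison is needed.

In \cite[Section~6]{DG} this comparison is made by setting up two auxiliary
random walks, for opposed and for compatible tastes, and coupling two copies of
each. Alice's side is handled separately, by computing six continuation payoffs
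in three cases.

\subsection{Our Contributions}

We describe a stage, errors included, by one formula for its effect on Alice's
\emph{score}, the number of her wins minus the number of her losses. This
formula serves both players.

\textbf{Alice:} When she is supposed to take the risk, declining only postpones
the error-free play by one stage. The two options then differ by a single step
of the score, and no continuation payoff has to be computed.

\textbf{Bob:} Moving some of the integers by one unit, all in the same
direction, cannot reverse the order of any two of them. This one inequality
replaces both random walks, their transition probabilities and their couplings.
It also avoids a gap in those couplings (Remark~\ref{rem:gap}).

\textbf{The exact condition:} A few more lines give, for $n\geq 2$, a necessary
and sufficient condition on the prior (Theorem~\ref{thm:exact}).

From \cite{DG} we keep the uniform trembles, the posterior odds
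\eqref{eq:odds}, the observation that total gains depend only on the final
score, and the plan of showing that two trajectories of the score stay ordered.
Generating a Markov chain by monotone random maps is a standard device; see
Propp and Wilson \cite{PW}. The idea that an uninformative safe action merely
delays play is familiar from one-armed bandits \cite{BJK}.

\subsection{Notation and organization of the paper}

We write $\one{\cdot}$ for an indicator and $f^m$ for the $m$-th iterate of a map
$f$, with $f^0$ the identity. The symbol $o(1)$ refers to $\epsilon\to0$ with the
game fixed. Section~\ref{sec:model} contains the model and the two theorems,
which are proved in Sections~\ref{sec:proof} and~\ref{sec:exact}.

\section{Divide and Choose}\label{sec:model}

\subsection{The model}

We use the game of \cite[Section~2.4]{DG}. Nature draws, once, a pair
$(G_A,G_B)$ of numbers in $[0,1]\setminus\{1/2\}$ from a commonly known joint
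distribution. As in \cite{DG}, where the set of valuations is finite, this
distribution has finite support. Only pairs in the support are part of the game.
Alice is told $G_A$ and Bob is told $G_B$.

In each of $n$ stages Alice makes either the non-risky cut $\nonrisky$ or the
risky cut $\risky$. After $\nonrisky$ both players gain $1/2$ and Bob has no
move. After $\risky$ Bob selects one of the two gain pairs
\[
 (G_A,\,G_B)\qquad\text{or}\qquad(1-G_A,\,1-G_B),
\]
where Alice's gain is listed first. All actions are observed and remembered, and
each player maximizes the expected sum of his or her own gains.

Put $T=1$ if $(G_A-\frac12)(G_B-\frac12)>0$ and $T=0$ otherwise. Thus $T=1$ means
that Bob's better option is also the better one for Alice. For each possible
value $g_A$ of $G_A$ let
\[
 p(g_A)=\Prob(T=1\mid G_A=g_A).
\]

\subsection{Main Result}

\textbf{The strategies:} Call a stage a \emph{win} if Alice gains more than
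$1/2$ in it, and a \emph{loss} if she gains less. After $n_g$ wins and $n_l$
losses, the \emph{score} is $n_g-n_l$. Alice's strategy $S_A$ plays $\risky$
exactly when the score is nonnegative. Bob's strategy $S_B$ is \emph{selfish}: he
always selects the option that gives him more than $1/2$. Let $S=(S_A,S_B)$.

\medskip
\noindent\textbf{The equilibrium notion:} We use Selten's definition
\cite{Selten}, in which every information set is played by a separate agent.

\begin{definition}
A strategy profile $S$ is \emph{trembling hand perfect} (THP) if it is the limit
of a sequence of completely mixed behavioral profiles with the following
property. For each profile in the sequence and each information set $\theta$,
what $S$ prescribes at $\theta$ maximizes the mover's expected total gain,
conditional on reaching $\theta$, when that profile is followed at all other
information sets.
\end{definition}

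In a finite extensive game with perfect recall, a THP profile is a Nash
equilibrium and, with suitable beliefs, a sequential equilibrium
\cite{Selten,KW}; see also \cite[Section~12.5]{OR}. This general fact, also
invoked in \cite{DG}, is the only result we quote. It plays no part in the proof
that $S$ is THP.

\begin{thm}[{Delgosha and Gohari \cite[Theorem~4]{DG}}]\label{thm:main}
Let $n\geq1$. Suppose that for every $g_A$ we have $0<p(g_A)<1$ and
\begin{equation}\label{eq:hyp}
 (1-p(g_A))\min\{g_A,1-g_A\}+p(g_A)\max\{g_A,1-g_A\}>\tfrac12 .
\end{equation}
Then $S$ is THP in the $n$ stage game. Hence it is a Nash equilibrium and yields
a sequential equilibrium.
\end{thm}

The left side of \eqref{eq:hyp} equals $\frac12+(2p(g_A)-1)\,|g_A-\frac12|$, so
the hypotheses say that $\frac12<p(g_A)<1$. Only the endpoint $\frac12$ can be
added to this range.

\begin{thm}\label{thm:exact}
For the $n$ stage game with $n\geq2$, the following are equivalent:
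\begin{enumerate}
\item[(i)] $S$ is THP;
\item[(ii)] $S$, with some system of beliefs, is a sequential equilibrium;
\item[(iii)] $\frac12\leq p(g_A)<1$ for every $g_A$.
\end{enumerate}
\end{thm}

\section{Proof of Trembling Hand Perfection (Theorem~\ref{thm:main})}
\label{sec:proof}

Let $\sigma=2T-1\in\{-1,1\}$. A stage that changes the score by
$s\in\{-1,0,1\}$ gives
\[
 \tfrac12+|G_A-\tfrac12|\,s\quad\text{to Alice},\qquad
 \tfrac12+|G_B-\tfrac12|\,\sigma s\quad\text{to Bob}.
\]
Each player knows his or her own positive factor. So, with $Z$ the final score,
Alice maximizes the expectation of $Z$ and Bob that of $\sigma Z$. Bob's selfish
choice is $s=\sigma$.

For $0<\epsilon<1/2$, let $S^\epsilon$ be the profile that at each information
set \emph{trembles}, that is, takes the action not prescribed by $S$, with
probability $\epsilon$. It is completely mixed and tends to $S$ as
$\epsilon\to0$. There are finitely many information sets, so it suffices to fix
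one and show that the action of $S$ is optimal there for all small $\epsilon$.

We generate the trembles by $2n$ independent coins, one per player and stage,
which are independent of $(G_A,G_B)$ and are not shown to the players. Put
$b_t=-\sigma$ if Bob's coin at stage $t$ calls for a tremble, and $b_t=\sigma$
otherwise. Put $r_t(y)=\one{y<0}$ if Alice's coin calls for a tremble, and
$r_t(y)=\one{y\geq0}$ otherwise. Then stage $t$ sends the score $y\in\mathbb Z$
to
\begin{equation}\label{eq:stage}
 f_t(y)=y+b_t\,r_t(y).
\end{equation}
Fix an information set $\theta$ at stage $k$, and let $x$ be the score before
that stage. The map
\[
 F=f_n\circ\cdots\circ f_{k+1}
\]
(the identity if $k=n$) sends the score after stage $k$ to the final score.

\subsection{Alice's Information Sets}\label{sec:alice}

If $\theta$ belongs to Alice, it determines $p=p(g_A)$ and $x=n_g-n_l$. The
advantage of $\risky$ over $\nonrisky$, in units of score, is
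\[
 \Delta=\E\,[\,F(x+b_k)-F(x)\mid\theta\,].
\]
Let $\pi=\Prob(\sigma=1\mid\theta)$. If $\sigma=1$, Bob's past trembles are
Alice's losses; if $\sigma=-1$, they are her wins. The probabilities of her own
past actions do not involve $G_B$. Bayes' rule therefore gives
\begin{equation}\label{eq:odds}
 \frac{\pi}{1-\pi}
 =\frac{p\,(1-\epsilon)^{n_g}\epsilon^{n_l}}
       {(1-p)\,\epsilon^{n_g}(1-\epsilon)^{n_l}}
 =\frac{p}{1-p}\left(\frac{1-\epsilon}{\epsilon}\right)^{x}.
\end{equation}
Given $\theta$ and $\sigma$, with probability at least $1-2n\epsilon$ no coin of
stages $k,\dots,n$ calls for a tremble. In that event $b_k=\sigma$ and
$F=h_\sigma^{\,m}$, where $h_\sigma(y)=y+\sigma\one{y\geq0}$ and $m=n-k$. Final
scores lie in $[-n,n]$, so
\begin{equation}\label{eq:advantage}
 \Delta=\pi D_{1}+(1-\pi)D_{-1}+o(1),\qquad\text{where }
 D_\sigma=h_\sigma^{\,m}(x+\sigma)-h_\sigma^{\,m}(x).
\end{equation}

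If $x\geq0$, then $x+\sigma=h_\sigma(x)$, and $D_\sigma$ is a single step of the
map:
\begin{equation}\label{eq:delay}
 D_\sigma=h_\sigma^{\,m+1}(x)-h_\sigma^{\,m}(x)
 =\sigma\,\one{h_\sigma^{\,m}(x)\geq0}.
\end{equation}
Thus $D_1=1$ and $D_{-1}\geq-1$. By \eqref{eq:odds} we have $\pi\geq p$, so
$\Delta\geq 2p-1+o(1)$, and $\risky$ is optimal for small $\epsilon$.

If $x<0$, then $h_{-1}$ fixes both $x$ and $x-1$, so $D_{-1}=-1$. By
\eqref{eq:odds} we have $\pi\to0$. Hence $\Delta\to-1$, and $\nonrisky$ is
optimal for small $\epsilon$.

\subsection{Bob's Information Sets}\label{sec:bob}

Since $b_t=\pm1$ and $r_t$ takes values in $\{0,1\}$,
\[
 f_t(y+1)-f_t(y)=1+b_t\,\bigl(r_t(y+1)-r_t(y)\bigr)\geq0 .
\]
So every $f_t$ is nondecreasing, and so is $F$. Consequently
\begin{equation}\label{eq:bob}
 \sigma F(x+\sigma)\geq\sigma F(x-\sigma).
\end{equation}
If $\theta$ belongs to Bob, the two sides are the values of $\sigma Z$ after his
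selfish choice and after the other choice. The inequality holds for every value
of $(G_A,G_B)$ and of the coins, hence also in expectation given $\theta$. The
selfish choice is therefore optimal, and Theorem~\ref{thm:main} is proved. \qed

\begin{remark}\label{rem:gap}
In \cite[Section~6.2]{DG} the two trajectories, started at $x+1$ and $x-1$, move
independently until they meet, and it is asserted that they keep their order.
However, one of them may stand still while the other moves next to it, and they
may then exchange places without meeting. This has positive probability whenever
two or more stages remain. The inequality between expectations drawn there is
nevertheless true, as \eqref{eq:bob} shows. In \eqref{eq:stage} an exchange is
impossible because both trajectories use the same direction $b_t$.
\end{remark}

\section{Proof of the Exact Condition (Theorem~\ref{thm:exact})}
\label{sec:exact}

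\emph{(iii) implies (i).} Section~\ref{sec:proof} used the strict inequality
$p>1/2$ only at Alice's information sets with $x\geq0$. Consider such a set with
$p=1/2$.
\begin{itemize}
\item If $x>0$, then $\pi\to1$ by \eqref{eq:odds}, so $\Delta\to1$ by
\eqref{eq:advantage}.
\item If $x=0$ and $k<n$, then $\pi=1/2$ and $h_{-1}^{\,m}(0)=-1$. By
\eqref{eq:delay} we get $D_{-1}=0$, so $\Delta\to1/2$.
\item If $x=0$ and $k=n$, then $\pi=1/2$ and
$\Delta=\E[b_n\mid\theta]=(1-2\epsilon)(2\pi-1)=0$ exactly.
\end{itemize}
In each case $\risky$ is optimal for all small $\epsilon$.

\medskip
\noindent\emph{(i) implies (ii).} This is the general fact quoted in
Section~\ref{sec:model}.

\medskip
\noindent\emph{(ii) implies (iii).} Suppose that $p(g_A)<1/2$, and consider Alice
with value $g_A$ at stage $n$, after $n-1$ non-risky cuts. Bob has never moved,
so under every completely mixed profile, and hence under every consistent system
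of beliefs, she assigns probability $p(g_A)$ to $\sigma=1$. The score is $0$, so
$S_A$ prescribes $\risky$. Against $S_B$ this changes the score by
$2p(g_A)-1<0$ in expectation, and $\nonrisky$ is strictly better.

Suppose instead that $p(g_A)=1$, and consider Alice with value $g_A$ at stage
$n$, after one loss followed by $n-2$ non-risky cuts. The score is $-1$, so $S_A$
prescribes $\nonrisky$. But $\sigma=1$ at every node of this information set.
Against $S_B$, the cut $\risky$ raises the score by one and is strictly better
under any beliefs. In both cases $S$ is not sequentially rational. \qed

\end{document}
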